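# Optimal analytical confidence intervals for the number of distinct objects in a data stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the number $F_0$ of distinct objects in a stream, for a class of Flajolet–Martin sketches that includes HyperLogLog. The exact likelihood of the sketch is log-concave in $F_0$. It follows that, for any prescribed width, a single interval minimizes the sum of the two one-sided errors simultaneously at all cardinalities, whatever the size of the sketch. We bound its errors analytically, for every finite $F_0$ and with no additive rounding term. The bounds have the exact exponent, both for large $F_0$ and for $F_0$ proportional to the number of registers. When $F_0$ is much larger than the number of registers, they also give the asymptotically shortest interval at a fixed level. A real-time variant has closed-form levels. For every choice of the parameters, it attains the levels of Aletti's intervals with a smaller width.

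## 1. Introduction

A streaming algorithm reads its input once and keeps only a small summary, the *sketch*. To count the $F_0$ distinct objects of a stream, the sketches considered here hash the objects into $a_0$ registers. Each register keeps an extreme hash value, rounded to an exponent and $z_0$ further bits. We look for the best confidence interval that these registers allow, with a level guaranteed for every $F_0$.

### State of the art

The method goes back to Flajolet and Martin [8], and HyperLogLog [7] is the case $z_0=0$. The space complexity of the problem is known up to constants [13]. Sharp statistical constants are mostly asymptotic, or are computed in a model with independent registers. This is the case for the variance in [7], the likelihood method of Ertl [6], and the Fisher information in Clifford and Cosma [3] and Pettie and Wang [15].

Three finite-sample results are close to ours.

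- Clifford and Cosma [3] have an exact Gamma pivot when the registers are independent and not rounded.
- Aletti [1] applies Chernoff bounds to the mean of the registers. At level 95% with equal tails, the logarithmic length of his interval is about $6.97/\sqrt{a_0}+1.44\cdot2^{-z_0}$ for large $a_0$ and $F_0$.
- Gerin [9] proves exponential inequalities for the HyperLogLog estimator, and sharper ones for unrounded registers. Because of rounding, the endpoints of the resulting HyperLogLog interval have ratio greater than $2$, however many registers are used.

### Original contribution

We keep the sketch of [1] and change the query. Theorem 4.1 gives an interval that is exactly optimal among those of the same width, together with three analytical bounds on its errors. Theorem 5.1 shows that each bound is sharp in its own regime. In particular, for $F_0\gg a_0\gg1$ the certified length at level 95% becomes
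$$\frac{3.92}{\sqrt{a_0J}},$$
and this constant cannot be lowered. Here $J\ge 1-4^{-z_0}/6-o(1)$ is the Fisher information of one register, about $0.93$ for HyperLogLog [3]. Even when rounding is negligible, the interval of [1] needs more than three times as many registers to reach this length.

Theorem 4.2 gives a real-time interval with closed-form levels. Corollary 4.3 shows that it improves the main theorem of [1] for all values of the parameters.

The reduction of fixed-width intervals to two-point tests is classical; see Huber [11]. The other borrowed tools are credited where they are used.

### Organization of the paper

Section 2 fixes the notation, and Section 3 describes and analyzes the query. The main results are in Section 4 and their sharpness is discussed in Section 5. Section 6 concerns computation. The technical proofs are in the Supplementary Material that follows the conclusions.

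## 2. Description of the parameters and statistics

There are $c_0$ hash functions, each feeding a *column* of $m=2^{r_0}$ registers. Put $p=1/m$ and $a_0=mc_0$. As in [1], the hash values of distinct objects are independent sequences of fair bits. We assume $F_0\ge1$, and write $P_n,E_n$ when $F_0=n$.

The first $r_0$ bits of a hash value select a register, and the next $z_0$ bits form an integer $Z$. Let $X\ge1$ be the position of the first one in the remaining bits. The pair $(X,Z)$ names the *cell*
$$j=[v_j,v_j')=\big[\,2^{-X}(1+2^{-z_0}Z),\ 2^{-X}(1+2^{-z_0}(Z+1))\,\big).\tag{2.1}$$
The cells partition $(0,1)$, and the probability of each is its length. Thus each object draws a uniform point of $(0,1)$, and each register stores the cell of the smallest point it receives. An empty register is assigned the cell $\varnothing=[1,\infty)$. The sketch is the array $y=(j_{rc})$, and its exact likelihood is $L_n(y)=P_n(y)$.

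**Two laws for one register.** Put $\ell_j=-\log(1-pv_j)$ and $w_j=-\log(1-pv_j')-\ell_j$, with $w_\varnothing=\infty$. For real $x,\nu>0$ define
$$q_x(j)=e^{-x\ell_j}(1-e^{-xw_j}),\qquad \pi_\nu(j)=e^{-\nu v_j}-e^{-\nu v_j'}.$$
When $p=1$, the cell $\varnothing$ is omitted from $q_x$.

Under $P_n$ each register has law $q_n$, but the registers of a column are dependent. If instead each column independently receives a Poisson number of objects with mean $m\nu$, the sketch has law $\Pi_\nu=\pi_\nu^{\otimes a_0}$.

**Special functions.** Let
$$\chi(w)=\frac{w}{e^w-1},\qquad \iota(w)=\frac{(w/2)^2}{\sinh^2(w/2)},$$
both equal to $0$ at $w=\infty$. The Fisher informations of the two laws, for the logarithm of the parameter, are
$$I_p(x)=\sum_jq_x(j)\,\iota(xw_j),\qquad J(\nu)=\sum_j\pi_\nu(j)\,\iota\big(\nu(v_j'-v_j)\big).$$
Both are at most $1$. Section A shows that
$$I_p(x)\ge1-(1-p)^x-\frac{4^{-z_0}}{6(1-p)^2}\quad(p<1),\qquad I_1\ge I_{1/2},\qquad J(\nu)\ge1-e^{-\nu}-\frac{4^{-z_0}}6.\tag{2.2}$$

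For two laws and $0\le s\le1$, write $\rho_s(P,Q)=\sum P^{1-s}Q^s$. Section A also shows that, for $0<\varepsilon<1$,
$$\rho_{1/2}\big(q_{(1-\varepsilon)x},\,q_{(1+\varepsilon)x}\big)^2\le1-\varepsilon^2I_p(x).\tag{2.3}$$

Finally, $\bar\Phi$ is the standard normal tail, and
$$D(\mu,\nu)=\nu-\mu+\mu\log\frac\mu\nu,\qquad M_n=\min\Big\{e\sqrt m,\ (1-m/n)_+^{-1/2}\Big\}^{c_0}.$$
The factor $M_n$ is nonincreasing in $n$, and it tends to $1$ when $n/a_0\to\infty$.

## 3. Description of the algorithm

The streaming phase is that of [1]. For the querying phase, choose a *profile*: a strictly increasing map $u$ of the positive integers into themselves with $u(n)>n$. The query returns
$$[\hat n,\ u(\hat n)),\qquad\text{where }\ \hat n=\min\{n\ge1:\ L_{u(n)}(y)<L_n(y)\}.\tag{3.1}$$

More generally, a random interval $[N,N')$ with positive integer endpoints *has width $u$* if $N'\le u(N)$. The intervals of [1] are of this kind. So is any interval whose endpoints have a fixed ratio $\kappa$, with $u(n)=\lfloor\kappa n\rfloor+1$.

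### 3.1. Mathematical and statistical analysis

**Lemma 3.1.** *For every attainable sketch $y$, the sequence $n\mapsto L_n(y)$ is zero up to some index and positive afterwards. It is log-concave and tends to $0$.*

*Proof.* These properties are preserved by products, so we consider one column. Let $\mathcal K$ be its set of nonempty registers, and put
$$d_r=p(v'_{j_r}-v_{j_r}),\qquad b=p\sum_{r\in\mathcal K}(1-v'_{j_r}).$$
The column is observed exactly when every stored cell is hit and all the other objects fall to the right of a stored cell. Hence
$$\sum_{n\ge0}L_n\frac{\zeta^n}{n!}=e^{b\zeta}\prod_{r\in\mathcal K}(e^{d_r\zeta}-1).\tag{3.2}$$
So $(L_n)$ is the binomial convolution of $(1,b,b^2,\dots)$ and the sequences $(0,d_r,d_r^2,\dots)$. By Walkup's theorem [17], binomial convolution preserves the class of nonnegative log-concave sequences without internal zeros.

Finally, $L_n>0$ exactly when $n\ge|\mathcal K|$, and $L_n\le(b+\sum d_r)^n$ with $b+\sum d_r<1$. ∎

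In particular, $\hat n$ is finite. The next lemma handles the dependence between registers by negative association, as in [5]. For $x<x'$ put
$$\Lambda_{x,x'}=\sum_{r,c}\log\frac{q_{x'}(j_{rc})}{q_x(j_{rc})}.$$

**Lemma 3.2.** *If $g\ge0$ is a monotone function of the cell, then $E_n\prod_{r,c}g(j_{rc})\le\big(\sum_jq_n(j)g(j)\big)^{a_0}$. Consequently, for real $0<x<n<x'$ and $s\in[0,1]$,*
$$E_ne^{s\Lambda_{n,x'}}\le\rho_s(q_n,q_{x'})^{a_0},\qquad E_ne^{-(1-s)\Lambda_{x,n}}\le\rho_s(q_x,q_n)^{a_0}.\tag{3.3}$$

*Proof.* Given the numbers $m_{rc}$ of objects they receive, the registers are independent. The conditional mean of $g(j_{rc})$ is $\varphi(m_{rc})$, with $\varphi\ge0$ monotone. Multinomial vectors are negatively associated [12], so $E\prod\varphi(m_{rc})\le\prod E\varphi(m_{rc})$. This proves the first claim.

Let $T$ be exponential with rate $x$. The ratio $q_{x'}(j)/q_x(j)$ is the conditional mean of $(x'/x)e^{-(x'-x)T}$ given $T\in[\ell_j,\ell_j+w_j)$. It is therefore monotone in $j$, and its powers give (3.3). ∎

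The last lemma compares the exact model with the Poisson model. It is proved in Section B.1.

**Lemma 3.3.** *For all $n\ge1$ and $\nu>0$,*
$$L_n\le M_n\,e^{a_0D(pn,\nu)}\,\Pi_\nu.$$
*If $c_0=1$, then also $L_n\ge\inf_{\nu>0}e^{mD(pn,\nu)}\Pi_\nu$.*

Taking $\nu=pn$ gives $L_n\le M_n\Pi_{pn}$. The total variation distance between these two laws is thus at most $M_n-1$.

## 4. Confidence intervals for $F_0$

For integers $n<n'$ define
$$e_+(n,n')=P_n(L_{n'}\ge L_n),\qquad e_-(n,n')=P_{n'}(L_{n'}<L_n),$$
$$\mathcal E(n,n')=e_++e_-=\sum_y\min(L_n,L_{n'}).$$

Our first two bounds on these errors are
$$B_1=\min_{0\le s\le1}\rho_s(q_n,q_{n'})^{a_0},\qquad B_2=M_n\,e^{-a_0C(pn,pn')}.$$
Here $C(\mu_1,\mu_2)$ is the supremum, over $s\in[0,1]$ and $\nu_1,\nu_2>0$, of
$$\Theta(s,\nu_1,\nu_2)=-\log\rho_s(\pi_{\nu_1},\pi_{\nu_2})-(1-s)D(\mu_1,\nu_1)-sD(\mu_2,\nu_2).$$

For the third bound, let $\rho_*$ be the minimum of the strictly convex function $s\mapsto\rho_s(\pi_{pn},\pi_{pn'})$, attained at $s_*\in(0,1)$. The bounded variable $\xi=\log(\pi_{pn'}/\pi_{pn})$ has mean zero under the law $Q=\pi_{pn}e^{s_*\xi}/\rho_*$. Put $\sigma^2=a_0E_Q\xi^2$, $\tau=a_0E_Q|\xi|^3/\sigma^3$, and
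$$B_3(s)=\inf_{\eta>0}\left\{M_n\rho_*^{a_0}\Big[e^{s^2\sigma^2/2}\,\bar\Phi\big(s\sigma-\tfrac\eta\sigma\big)+e^{s\eta}\tau\Big]+\frac{M_n-1}{e^\eta-1}\right\}.$$

**Theorem 4.1.** *Let $r_0,z_0\ge0$ and $c_0\ge1$ be arbitrary, and let $u$ be a profile. The interval (3.1) has the following properties.*

1. *(Levels.) For every $n\ge1$,*
$$P_n(\hat n>n)=e_+(n,u(n)),$$
$$P_{F_0}\big(u(\hat n)\le F_0\big)\le e_-(n,u(n))\quad\text{if }u(n)\le F_0<u(n+1),$$
*with equality at $F_0=u(n)$. Hence, if $e_\pm(n,u(n))\le\delta_\pm$ for all $n$, the level is at least $1-\delta_+-\delta_-$ for every $F_0$.*

2. *(Optimality.) Every interval $[N,N')$ of width $u$ computed from the sketch, randomized or not, satisfies*
$$P_n(N>n)+P_{u(n)}\big(N'\le u(n)\big)\ge\mathcal E(n,u(n))\qquad\text{for all }n.$$
*The interval (3.1) attains equality for all $n$ simultaneously.*

3. *(Analytical bounds.) For all $n<n'$,*
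$$e_++e_-\le\min(B_1,B_2),\qquad e_+\le B_3(s_*),\qquad e_-\le B_3(1-s_*).$$
*Moreover,*
$$B_1\le\left[1-\Big(\frac{n'-n}{n'+n}\Big)^2I_p\Big(\frac{n+n'}2\Big)\right]^{a_0/2}.\tag{4.1}$$

*Proof.* **First step: levels.** Let $k=\hat n\le n$. Then $L_k>0$, and $\log L$ is finite and concave on $[k,\infty)$. Its chord over $[n,u(n)]$ has slope at most that of its chord over $[k,u(k)]$, which is negative. Therefore
$$\{\hat n\le n\}=\{L_{u(n)}<L_n\}.\tag{4.2}$$
This gives the first identity.

If $u(n)\le F_0<u(n+1)$, the event $\{u(\hat n)\le F_0\}$ is the event (4.2). On it, $L_{F_0}\le L_{u(n)}$ by log-concavity. Summing over the event gives the inequality. If $F_0<u(1)$, the upper endpoint cannot fail.

**Second step: optimality.** If $N\le n$, then $N'\le u(n)$. Let $\varphi(y)$ be the conditional probability that $N>n$. The sum in part 2 is at least
$$\sum_y\big[\varphi L_n+(1-\varphi)L_{u(n)}\big]\ge\mathcal E(n,u(n)).$$
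Equality for (3.1) follows from part 1.

**Third step: $B_1$ and $B_2$.** By Hölder's inequality and (3.3),
$$\mathcal E\le\sum_yL_n^{1-s}L_{n'}^s\le\big(E_ne^{s\Lambda_{n,n'}}\big)^{1-s}\big(E_{n'}e^{-(1-s)\Lambda_{n,n'}}\big)^s\le\rho_s(q_n,q_{n'})^{a_0}.$$
This gives $B_1$, and (4.1) follows from (2.3). For $B_2$, bound $L_n$ and $L_{n'}$ in $\sum L_n^{1-s}L_{n'}^s$ by Lemma 3.3, with $\nu_1$ and $\nu_2$ respectively.

**Fourth step: $B_3$.** Write $\Pi=\Pi_{pn}$, $\Pi'=\Pi_{pn'}$, $M=M_n$ and $S=\log(\Pi'/\Pi)$. On the event $A=\{L_{n'}\ge L_n,\ S<-\eta\}$ we have $L_n\le M\Pi'\le Me^{-\eta}\Pi$, and so
$$(e^\eta-1)L_n\le M\Pi-L_n.$$
The right side is nonnegative everywhere and has total mass $M-1$. Thus $P_n(A)\le(M-1)/(e^\eta-1)$.

The rest of $e_+$ is at most
$$M\,\Pi(S\ge-\eta)=M\rho_*^{a_0}\,E_{Q^{\otimes a_0}}f(S),\qquad f(x)=e^{-s_*x}\mathbf 1_{x\ge-\eta}.$$
The Berry–Esseen inequality for identically distributed summands holds with a constant below $1/2$ [14]. So the law of $S$ under $Q^{\otimes a_0}$ and the normal law $\mathcal N(0,\sigma^2)$ differ by at most $\tau$ on every interval.

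The sets $\{f>t\}$ are intervals, and $0\le f\le e^{s_*\eta}$. Replacing $S$ by the normal variable therefore changes $Ef$ by at most $e^{s_*\eta}\tau$. The normal expectation equals $e^{s_*^2\sigma^2/2}\bar\Phi(s_*\sigma-\eta/\sigma)$.

For $e_-$, exchange the two hypotheses. This replaces $S$ by $-S$ and $s_*$ by $1-s_*$. ∎

### 4.1. A real-time interval

The bound $B_1$ can be reached without evaluating $L_n$, and with any balance between the two tails.

Call $u:(0,\infty)\to(0,\infty)$ *regular* if $u(x)-x$ is positive, nondecreasing and unbounded, and $u(x)/x$ is nonincreasing. Such a map is continuous and strictly increasing. We set $u(0)=u(0^+)$.

**Theorem 4.2.** *Let $u$ be regular, let $\theta\in\mathbb R$, and put $\hat x=\inf\{x>0:\Lambda_{x,u(x)}\le\theta\}$. For all $n\ge1$ and $s\in[0,1]$, the interval $[\hat x,u(\hat x)]$ satisfies*
$$P_n(\hat x>n)\le e^{-s\theta}\rho_s(q_n,q_{u(n)})^{a_0},\qquad P_n(u(\hat x)<n)\le e^{(1-s)\theta}\rho_s(q_{u^{-1}(n)},q_n)^{a_0}.$$
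*The second probability is zero if $n\le u(0)$.*

*In particular, take $u(x)=\frac{1+\varepsilon}{1-\varepsilon}x$, $\theta=0$ and $\hat F=\hat x/(1-\varepsilon)$. Then, for every $F_0$,*
$$P\big((1-\varepsilon)\hat F\le F_0\le(1+\varepsilon)\hat F\big)\ge1-\sum_\pm\Big[1-\varepsilon^2I_p\Big(\frac{F_0}{1\pm\varepsilon}\Big)\Big]^{a_0/2}.\tag{4.3}$$

*Proof.* A register in cell $j$ contributes to $\Lambda_{x,u(x)}$ the amount
$$-(u(x)-x)\,\ell_j+\int_0^{\log(u(x)/x)}\chi(xw_je^t)\,dt.$$
Since $\chi$ is nonnegative and decreasing, this is nonincreasing in $x$ and tends to $-\infty$. So $\hat x$ is finite.

If $\hat x>n$, then $\Lambda_{n,u(n)}>\theta$. If $u(\hat x)<n$, then $x=u^{-1}(n)$ exists and exceeds $\hat x$, so $\Lambda_{x,n}\le\theta$. Markov's inequality and (3.3) give the two bounds. For (4.3), take $s=1/2$ and use (2.3). ∎

*Guiding example.* The experiments of [1] use $(r_0,c_0,z_0)=(4,4,8)$. For $F_0\ge200$ and $\varepsilon=0.33$, (2.2) gives $I_p\ge0.9999$ in (4.3), which certifies the level 95%. The ratio of the endpoints is $1.99$, against about $2.4$ in [1].

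For HyperLogLog with $m=2^{14}$ and $F_0\ge10m$, (2.2) gives $I_p\ge0.833$, and $\varepsilon=0.0233$ suffices. The ratio is $1.048$, against more than $4$ in [1] and more than $2$ in [9].

### 4.2. Connection with extreme value theory

The intervals of [1] come from the Gumbel law and are expressed on the scale
$$\mathfrak h_p(x)=\int_0^1\frac{1-(1-pv)^x}{v}\,dv.$$
For $h_d,h_u>0$, the two-sided interval of [1, Theorem 4.1] has length $h_d+h_u+2^{-z_0}/\log2$ on this scale, whenever its lower endpoint is defined. Its stated one-sided errors are
$$\delta_+=\min_{0<t<1}\big[\Gamma(1-t)e^{-(\gamma+h_d)t}\big]^{a_0},\qquad\delta_-=\min_{t>0}\big[\Gamma(1+t)e^{(\gamma-h_u)t}\big]^{a_0},$$
where $\gamma$ is Euler's constant. Let $t_+$ and $t_-$ be the minimizers.

**Corollary 4.3.** *Let $H=h_d+h_u+\log(1+2^{-z_0})$, $u(x)=\mathfrak h_p^{-1}(\mathfrak h_p(x)+H)$ and $\theta=\log(\delta_-/\delta_+)$. For all $r_0,c_0,z_0$ and $F_0$, the interval of Theorem 4.2 has one-sided errors at most $\delta_+$ and $\delta_-$. Its length $H$ on the scale $\mathfrak h_p$ is smaller than that of [1].*

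*Proof.* A change of variable gives
$$\mathfrak h_p'(x)=\int_0^{-\log(1-p)}e^{-xt}\chi(t)\,dt.$$
So $\mathfrak h_p'$ decreases, while $x\mathfrak h_p'(x)$ increases and is at most $1$. Hence $1\le u'(x)\le u(x)/x$ and $u(x)\ge e^Hx$, and $u$ is regular.

Let $G$ be a standard Gumbel variable, $T=e^{-G}/x$ and $U=(1-e^{-T})/p$. The cell $j$ containing $U$ has law $q_x$. Put $W=-\log v_j$ and $\bar W=(-\log U)_+$. Then
$$0\le W-\bar W\le\log(1+2^{-z_0}),\qquad E\bar W=\mathfrak h_p(x).$$

As a function of $G$, the variable $\bar W$ is continuous with derivative $0$ or $\chi(T)\in[0,1]$. So $\bar W$ and $G-\bar W$ are both nondecreasing in $G$. We use the standard argument for the dispersive order [16, Section 3.B]. Chebyshev's association inequality, followed by Jensen's inequality for the factor containing $G-\bar W$, gives
$$Ee^{t(\bar W-\mathfrak h_p(x))}\le Ee^{t(G-\gamma)}=\Gamma(1-t)e^{-\gamma t}\qquad(t<1).\tag{4.4}$$

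Take $s=t_+/(t_++t_-)$, so that $(1-s)t_+=st_-$. By Hölder's inequality, (4.4) and the choice of $H$,
$$\rho_s(q_x,q_{u(x)})\le\big(E_{q_x}e^{t_+W}\big)^{1-s}\big(E_{q_{u(x)}}e^{-t_-W}\big)^s\le\big(\delta_+^{1-s}\delta_-^s\big)^{1/a_0}.$$
Inserting this in Theorem 4.2 completes the proof. ∎

*Remark.* Two points of [1] need correction, and neither changes the length of its interval.

First, the proof there bounds deviations from the mean conditional on $(m_{rc})$, and then uses the unconditional mean. The two differ when $r_0>0$. Lemma 3.2 with $g=e^{tW}$, together with (4.4), supplies the missing step, provided an empty register is read as $W=0$.

Second, $W\ge\bar W$. The rounding term must therefore be subtracted at the lower endpoint, whereas [1] adds it at the upper one.

## 5. Analytical asymptotic discussion

By Theorem 4.1, $\mathcal E$ is the smallest error sum that any query can achieve. The next theorem, proved in Section B.2, compares the three bounds with it.

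**Theorem 5.1.** *Fix $z_0$.*

**(a)** *Fix $\lambda>0$ and $\kappa>1$, and let $n=\lceil2^k\lambda m\rceil$ and $n'=\lceil\kappa n\rceil$. If first $k\to\infty$ and then $a_0\to\infty$, then $\log\mathcal E/\log B_1\to1$.*

**(b)** *Let $m\to\infty$, $n/m\to\mu_1$ and $n'/m\to\mu_2$, with $0<\mu_1<\mu_2<\infty$ and $c_0$ arbitrary. Then $-a_0^{-1}\log\mathcal E$ and $-a_0^{-1}\log B_2$ both tend to $C(\mu_1,\mu_2)$.*

**(c)** *Let $a_0\to\infty$, $n/a_0\to\infty$ and $\frac12\sqrt{a_0J(pn)}\,\log(n'/n)\to z\in(0,\infty)$. Then $e_+$, $e_-$, $B_3(s_*)$ and $B_3(1-s_*)$ all tend to $\bar\Phi(z)$.*

**Corollary 5.2.** *Fix $z_0$ and $\delta=\bar\Phi(z_\delta)<1/2$. Let $a_0\to\infty$ and $n_1/a_0\to\infty$. For $z>0$, consider profiles such that*
$$\log\frac{u(n)}n\sim\frac{2z}{\sqrt{a_0J(pn)}}\qquad\text{uniformly in }n\ge n_1.$$
*If $z>z_\delta$, there are such profiles for which, when $a_0$ is large, the bounds of Theorem 4.1 certify both one-sided errors to be at most $\delta$ for every $F_0\ge1$. If $z<z_\delta$ and $a_0$ is large, no interval of such a width has both errors at most $\delta$ for every $F_0$.*

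*Proof.* If $z<z_\delta$, part (c) gives $\mathcal E(n_1,u(n_1))\to2\bar\Phi(z)>2\delta$, and part 2 of Theorem 4.1 applies.

Let $z>z_\delta$, and let $d(n)$ be the least $d$ with $B_1(n,n+d)\le\delta$. It is finite because $\rho_{1/2}(q_n,q_{n'})\to0$ as $n'\to\infty$. Inserting a new object is a Markov kernel that takes every $q_k$ to $q_{k+1}$, and kernels do not decrease $\rho_s$. So $d(n)$ is nondecreasing.

Put $n_0=\lceil\sqrt{n_1a_0}\rceil$. By (4.1) and (2.2), $d(n_0)=O(n_0/\sqrt{a_0})$. Define
$$u(n)-n=\begin{cases}d(n),&n\le n_0,\\[2pt] \max\big\{d(n_0),\ \lceil2zn/\sqrt{a_0J(pn)}\,\rceil\big\},&n>n_0.\end{cases}$$
This is a profile, since $J(\nu)/\nu^2$ decreases (Section A), and it has the required asymptotics.

The bound $B_1$ covers $n\le n_0$. Along any sequence $n>n_0$, the limit points of $\frac12\sqrt{a_0J(pn)}\log(u(n)/n)$ are finite and at least $z$. By part (c), $B_3$ covers all these $n$ once $a_0$ is large. ∎

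For comparison, $\log\Gamma(1-t)-\gamma t\sim\pi^2t^2/12$ as $t\to0$. So the interval of [1] has $h_d+h_u\sim2\pi\sqrt{\log(1/\delta)/(3a_0)}$. With $\delta=0.025$ we obtain the constants $6.97$ and $3.92$ of the Introduction.

## 6. Computational aspects

The interval of Theorem 4.2 requires one bisection on a monotone sum of elementary functions.

By (4.2), the interval (3.1) can also be found by bisection. Expanding (3.2) writes $L_n$ as a finite alternating sum of $n$-th powers, which calls for high-precision arithmetic.

If only $B_3$ is needed, one may replace $L_n$ in (3.1) by the elementary product $\Pi_{pn}$. This is also log-concave in $n$, so the first step of the proof of Theorem 4.1 applies to the Poisson laws. By Lemma 3.3, the true errors are then at most $M_n\Pi(S\ge0)$ and $M_n\Pi'(S<0)$. The fourth step bounds these by $B_3(s_*)$ and $B_3(1-s_*)$.

The optimizations over $s,\nu_1,\nu_2$ in $B_1$ and $B_2$, and over $\eta$ in $B_3$, need not be solved exactly. Every admissible value gives a valid level.

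## 7. Conclusions

For every prescribed width, the interval (3.1) has the smallest possible error sum at every cardinality. Its analytical levels hold for all parameters. They have the exact exponent in the two regimes of Theorem 5.1(a) and (b), and the exact Gaussian constant when $F_0\gg a_0$.

At a fixed level with $F_0=O(a_0)$, the interval is still optimal and the bounds are still valid, but we do not claim that the bounds are asymptotically exact. As in [1] and [9], all the results assume ideal hash functions.

# Supplementary Material

## A. Special functions used in the paper

**Proof of (2.2).** From $\sinh(y)/y\le e^{y^2/6}$ we get $\iota(w)\ge1-w^2/12$. For $j\ne\varnothing$ we have $v_j'-v_j\le2^{-z_0}v_j$. So, for $p<1$,
$$w_j\le\frac{p(v_j'-v_j)}{1-p}\le\frac{2^{-z_0}\ell_j}{1-p}.$$
Under $q_x$, the variable $x\ell_j$ is dominated by a standard exponential, so its second moment is at most $2$. Since $q_x(\varnothing)=(1-p)^x$, the bound on $I_p$ follows.

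The same argument with $\nu v_j$ gives the bound on $J$. Finally, every term of the series for $I_{1/2}$ occurs in the series for $I_1$. ∎

We also note that
$$\frac{J(\nu)}{\nu^2}=\sum_{j\ne\varnothing}\frac{(v_j'-v_j)^2\,e^{-\nu v_j}}{e^{\nu(v_j'-v_j)}-1}$$
is decreasing in $\nu$.

**Proof of (2.3).** Put $y=xw_j/2$. The identity $\sinh(a-b)\sinh(a+b)=\sinh^2a-\sinh^2b$ gives
$$\frac{q_{(1-\varepsilon)x}(j)\,q_{(1+\varepsilon)x}(j)}{q_x(j)^2}=1-\frac{\sinh^2(\varepsilon y)}{\sinh^2y}\le1-\varepsilon^2\iota(xw_j).$$
Both sides equal $1$ if $w_j=\infty$. Now $\rho_{1/2}$ is the $q_x$-mean of the square root of the left side, and Jensen's inequality concludes. ∎

## B. Proof of the technical results

### B.1. Proof of Lemma 3.3

It suffices to treat one column. Put $\lambda=m\nu$, so that $e^{mD(pn,\nu)}=e^{\lambda-n}(n/\lambda)^n$. Let $K=|\mathcal K|\le m$ be the number of nonempty registers.

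**Upper bound.** We bound a ratio of densities, in the manner of Diaconis and Freedman [4]. We may assume $K\le n$. Let $U_r$, $r\in\mathcal K$, be the unrounded minima, and put $V=p\sum_{r\in\mathcal K}(1-U_r)$. On the event that the set of nonempty registers is $\mathcal K$, their densities in the two models are
$$\frac{n!}{(n-K)!}\,p^KV^{n-K}\qquad\text{and}\qquad(\lambda p)^Ke^{-\lambda(1-V)}.$$

Let $\omega_k=k!\,e^k/k^k$, with $\omega_0=1$. Since $x^ke^{-x}/k!\le1/\omega_k$ for $x\ge0$, the ratio of the densities is
$$\frac{n!\,e^\lambda}{\lambda^n}\cdot\frac{(\lambda V)^{n-K}e^{-\lambda V}}{(n-K)!}\le\frac{\omega_n}{\omega_{n-K}}\,e^{mD(pn,\nu)}.$$
The sequence $\omega_k/\sqrt k$ decreases from $\omega_1=e$. If $K=n$, then $\omega_n\le e\sqrt m$. If $K<n$, then $\omega_n/\omega_{n-K}\le\sqrt{n/(n-K)}$. This is at most $\sqrt{m+1}$, and at most $(1-m/n)^{-1/2}$ when $n>m$. Integrating over the cells proves the upper bound.

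**Lower bound.** This is the argument behind the univariate capacity inequality of Gurvits [10]. Suppose $1\le K\le n$, and put $\beta=L_{n+1}/L_n$. By Lemma 3.1, $L_k\le L_n\beta^{k-n}$ for all $k$. With $\lambda=n/\beta$,
$$\Pi_\nu=\sum_ke^{-\lambda}\frac{\lambda^k}{k!}L_k\le L_n\beta^{-n}e^{(\beta-1)\lambda}=L_ne^{-mD(pn,\nu)}.$$
If $K>n$ or $K=0$, the infimum is zero, as one sees by letting $\nu\to0$ or $\nu\to\infty$ respectively. ∎

### B.2. Proof of Theorem 5.1

**Part (a).** Multiply all cells by $2^k$. Let $\pi^\infty_\lambda$ be the law of the cell containing an exponential variable of rate $\lambda$, in the partition (2.1) extended to all $X\in\mathbb Z$.

As $k\to\infty$, both $q_n$ and $\pi_{pn}$ converge to $\pi^\infty_\lambda$ cell by cell, hence in total variation. The same holds for $n'$, with limit $\pi^\infty_{\kappa\lambda}$. Since $M_n\to1$, Lemma 3.3 shows that $L_n$ and $L_{n'}$ converge to the $a_0$-fold products $P$ and $P'$ of these laws. So $\mathcal E\to\sum\min(P,P')$.

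The convex functions $s\mapsto\rho_s(q_n,q_{n'})$ converge to $\rho_s(\pi^\infty_\lambda,\pi^\infty_{\kappa\lambda})$, which has an interior minimum $\rho_\infty<1$. So $B_1\to\rho_\infty^{a_0}$. Chernoff's theorem [2] states that $a_0^{-1}\log\sum\min(P,P')\to\log\rho_\infty$ as $a_0\to\infty$, which proves (a).

**Part (b).** We have $\log M_n=o(a_0)$, and $\Theta$ is continuous in $(\mu_1,\mu_2)$. Hence $\liminf(-a_0^{-1}\log B_2)\ge C$, where $C=C(\mu_1,\mu_2)$.

It remains to prove $\limsup(-a_0^{-1}\log\mathcal E)\le C$. A minimum of products is at least the product of the minima, so we may take $c_0=1$.

*First step: a maximizer exists.* Put $f_j(\nu)=e^\nu\pi_\nu(j)$. Then $f_\varnothing=1$, and every other $f_j$ is a power series with zero constant term and all other coefficients positive.

Fix $\varepsilon\in(0,1/2)$ and restrict $s$ to $[\varepsilon,1-\varepsilon]$. With $x_1=(1-s)\log\nu_1$ and $x_2=s\log\nu_2$,
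$$\Theta=\mu_1x_1+\mu_2x_2-\log\sum_jf_j(\nu_1)^{1-s}f_j(\nu_2)^s+O(1).$$
Keeping one cell, and one monomial of each factor, gives
$$\Theta\le(\mu_1-k_1)x_1+(\mu_2-k_2)x_2+O(1)\qquad\text{for }(k_1,k_2)\in\{(0,0),(k,1),(1,k)\}.$$
For a large fixed $k$, the point $(\mu_1,\mu_2)$ is interior to this triangle. So $\Theta\to-\infty$ as $|x_1|+|x_2|\to\infty$, and a maximizer $(s,\nu_1,\nu_2)$ exists.

*Second step: the first-order conditions.* At this maximizer define
$$\tilde Q=\frac{\pi_{\nu_1}^{1-s}\pi_{\nu_2}^s}{\rho_s(\pi_{\nu_1},\pi_{\nu_2})},\qquad A_i(\nu)=\sum_j\tilde Q(j)\log\frac{\tilde Q(j)}{\pi_\nu(j)}-D(\mu_i,\nu).$$
The logarithms in this sum and their $\nu$-derivatives are bounded in $j$, locally uniformly in $\nu$. So we may differentiate term by term.

Up to a constant, $A_i(\nu)$ equals $\mu_i\log\nu-\sum_j\tilde Q(j)\log f_j(\nu)$, which is strictly concave in $\log\nu$. The equation $\partial\Theta/\partial\nu_i=0$ says that $A_i'(\nu_i)=0$. Therefore
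$$A_i^*:=A_i(\nu_i)=\max_\nu A_i(\nu)\ge A_i(\mu_i)\ge0.$$
Direct computation gives
$$\Theta=(1-s)A_1^*+sA_2^*,\qquad\partial\Theta/\partial s=A_2^*-A_1^*.$$
So either $A_1^*=A_2^*$, or $s$ is the endpoint that gives weight $1-\varepsilon$ to the larger of the two. In both cases $\max_iA_i^*\le C/(1-\varepsilon)$.

*Third step: a change of measure.* Draw $y$ from $\tilde Q^{\otimes m}$. By Lemma 3.3,
$$\frac1m\log\frac{L_n(y)}{\tilde Q^{\otimes m}(y)}\ge\inf_\nu\left\{D(pn,\nu)+\frac1m\sum_r\log\frac{\pi_\nu(j_r)}{\tilde Q(j_r)}\right\}.$$
The expression in braces is convex in $\log\nu$. By the law of large numbers it converges in probability, for each $\nu$, to $-A_1(\nu)$, which has a unique minimizer. By convexity, the infimum converges in probability to $-A_1^*$. The same argument applies to $n'$ and $A_2^*$.

Thus $\min(L_n,L_{n'})\ge\tilde Q^{\otimes m}e^{-m(\max_iA_i^*+o(1))}$ on a set whose $\tilde Q^{\otimes m}$-probability tends to $1$. Summing over this set and letting $\varepsilon\to0$ proves (b).

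**Part (c).** Put $\mu=pn\to\infty$ and $h=\log(n'/n)$. By (2.2), $J(\mu)$ stays away from $0$, so $h$ is of order $a_0^{-1/2}$. The score
$$\psi_\nu(j)=\nu\,\partial_\nu\log\pi_\nu(j)=\chi\big(\nu(v_j'-v_j)\big)-\nu v_j$$
has mean $0$ and variance $J(\nu)$ under $\pi_\nu$. Since $\chi(w)$ and $w\chi'(w)$ are bounded,
$$\xi=\int_0^h\psi_{\mu e^t}\,dt=h\psi_\mu+O\big(h^2(1+\mu v_j)\big),\qquad\xi\le h.$$

Under $\pi_\mu$, the variable $\mu v_j$ is dominated by a standard exponential. So, uniformly in $s\in[0,1]$, the tilted law $\pi_\mu e^{s\xi}/\rho_s$ has density $1+O(h(1+\mu v_j))$ with respect to $\pi_\mu$. Under it,
$$\operatorname{Var}\xi=h^2\big(J(\mu)+O(h)\big),\qquad E|\xi|^3=O(h^3).$$
This variance is the second derivative of $\log\rho_s$, and $\rho_0=\rho_1=1$. Hence $a_0\log\rho_s\to-2z^2s(1-s)$ uniformly, and
$$s_*\to\tfrac12,\qquad\rho_*^{a_0}\to e^{-z^2/2},\qquad\sigma\to2z,\qquad\tau\to0.$$
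Since $M_n\to1$, the choice $\eta=\sqrt{M_n-1}$ shows that $B_3(s_*)$ and $B_3(1-s_*)$ have limit superior at most $\bar\Phi(z)$.

Conversely, Lemma 3.3 gives $\mathcal E\ge\sum\min(\Pi,\Pi')-2(M_n-1)$. Under $Q^{\otimes a_0}$, the variable $S$ converges in law to $\mathcal N(0,4z^2)$. Therefore
$$\sum\min(\Pi,\Pi')=\rho_*^{a_0}\,E_{Q^{\otimes a_0}}\min\big(e^{-s_*S},e^{(1-s_*)S}\big)\longrightarrow2\bar\Phi(z).$$
Since $\mathcal E=e_++e_-$, all four limits follow. ∎
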